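# A Short Proof of Convexity and Coerciveness for a Convex Non-Convex Non-Separable Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Convex Non-Convex (CNC) model of Lanza, Morigi, Selesnick and Sgallari adds to a least-squares term the difference between a convex regularizer and its generalized Moreau envelope. The regularizer is finite, nonnegative, zero at the origin, and a coercive function of a linear transform of the unknown. Their main result gives matrix conditions under which the total cost is convex, coercive or strongly convex, and hence has a minimizer or a unique one. We prove this result in full by an elementary argument. The cost is a supremum over an auxiliary variable, and two values of that variable bound its sublevel sets. No decomposition of the cost or of its domain, conjugate function or recession function is needed. For the authors' spectral choice of the parameter matrix, we also prove convergence of their forward-backward algorithm, on a range of step sizes containing the one they state and including the maximally non-convex case. Both proofs avoid a step that fails in the original arguments.

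## 1 Introduction

Many image restoration methods estimate an unknown $x\in\mathbb R^n$ from data $b\in\mathbb R^m$ by minimizing $\frac12\|Ax-b\|^2+\lambda\mathcal R(x)$. Here $A\in\mathbb R^{m\times n}$, $\lambda>0$, the norm is Euclidean, and $\mathcal R$ is a convex sparsity-promoting regularizer. Such regularizers tend to shrink large components. To reduce this effect, Lanza, Morigi, Selesnick and Sgallari [5], extending work of Selesnick [6], use the cost

$$
\mathcal J_B(x):=\tfrac12\|Ax-b\|^2+\lambda\big(\mathcal R(x)-S_B(x)\big),\qquad
S_B(x):=\inf_{v\in\mathbb R^n}\big\{\mathcal R(v)+\tfrac12\|B(x-v)\|^2\big\}, \tag{1}
$$

where $B\in\mathbb R^{q\times n}$ is a matrix of parameters. Their regularizers have the form $\mathcal R(x)=\Phi(G(Lx))$ with $L\in\mathbb R^{r\times n}$, and satisfy assumptions A1)–A2) of Section 3.

The main result of [5], its Proposition 8, concerns the matrix

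$$
Q:=A^{\mathsf T}A-\lambda B^{\mathsf T}B. \tag{2}
$$

It states that $\mathcal J_B$ is convex if $Q\succeq0$, that it is also coercive if moreover $\operatorname{null}A\cap\operatorname{null}L=\{0\}$, and that it is strongly convex if $Q\succ0$. All references to numbered items of [5] are to the manuscript dated December 14, 2021.

The delicate point is coerciveness. The data term does not grow along $\operatorname{null}A$, and the penalty $\mathcal R-S_B$ may be bounded. The proof in [5] splits the cost into a quadratic part and a remainder, analyzes each, and then treats $\operatorname{null}A$ and its complement separately. This last step is not valid; see Example 1. For a closely related model, Yata, Kume and Yamada [7] establish coerciveness through the recession function of the cost.

Our argument is that on a sublevel set of $\mathcal J_B$, the choice $v=x$ in (1) bounds $Ax$, after which the choice $v=0$ bounds $\mathcal R(x)$. The two underlying estimates are essentially (79) and (80) of [5]. The simplification lies in reading them directly from (1) and applying them one after the other at the same point. This paper contains two results, both under A1)–A2):

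- A short proof of all of [5, Proposition 8], given in Proposition 1. The argument also shows that a minimizer exists whenever $\operatorname{null}A\subseteq\operatorname{null}B$, even if $\mathcal J_B$ is not convex.
- A direct proof of the convergence result [5, Proposition 10], given in Proposition 2, for the same class of matrices $B$ and a step-size range at least as large. The proof of Proposition 1 does not depend on it.

Section 2 reviews related models and their analysis, and Section 3 fixes the assumptions. The main proof is in Section 4, and the algorithm is treated in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2 Related Models

For $\mathcal R=\|\cdot\|_1$, model (1) is the generalized minimax concave model of [6]. The idea of proving convexity by taking a supremum over $v$ comes from that paper. We use it in the form given by Zhang and Yamada [8, Theorem 1], where convexity is checked for each fixed $v$. We claim no novelty for this part of the proof.

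In the linearly involved generalized Moreau enhanced (LiGME) model of Abe, Yamagishi and Yamada [1], the envelope is formed before composing with $L$ rather than after. The closest existence proof known to us is the one for this model in [7, Proposition 3 and Theorem 1], which also allows non-quadratic data terms and constraints. There the cost is written as a sum of three convex functions, one involving a Fenchel conjugate, and the zeros of its recession function are determined. Existence without a null-space condition then follows from a theorem of Auslender on weakly coercive functions. Remark 1 shows that, for unconstrained least squares with a finite penalty, our argument replaces this analysis too.

Convergence of the forward-backward algorithm is derived in [5, 6] from cocoercivity of the forward operator. For $B=\sqrt{\gamma/\lambda}\,A$, the cocoercivity constant is $\min\{1,(1-\gamma)/\gamma\}/\|A\|^2$ [4, Proposition II.1], so the resulting step sizes tend to zero as $\gamma\to1$. We work instead with a norm that couples the primal and dual variables. Such norms are a familiar device for primal-dual methods; see, e.g., [3]. The particular coupling in Section 5 is chosen to fit this iteration.

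## 3 The non-convex non-separable regularizer

Write $\Psi:=\Phi\circ G$, so that $\mathcal R=\Psi\circ L:\mathbb R^n\to\mathbb R$. A function is called *coercive* if its sublevel sets are bounded. A function $Z$ is *$\delta$-strongly convex*, with $\delta>0$, if $Z-\frac\delta2\|\cdot\|^2$ is convex. Throughout, we make the assumptions of [5]:

A1) $\mathcal R$ is convex, $\mathcal R\ge0$ and $\mathcal R(0)=0$;

A2) $\Psi$ is proper, lower semicontinuous and coercive.

Being finite and convex, $\mathcal R$ is continuous. Definition (1) says that

$$
\mathcal J_B(x)=\sup_{v\in\mathbb R^n}\mathcal F(x,v),\qquad
\mathcal F(x,v):=\tfrac12\|Ax-b\|^2+\lambda\mathcal R(x)-\lambda\mathcal R(v)-\tfrac\lambda2\|B(x-v)\|^2. \tag{3}
$$

The main proof uses no other property of $S_B$. In particular, the supremum need not be known to be attained.

## 4 Convexity Conditions

Let $\underline e_Q$ be the smallest eigenvalue of the matrix $Q$ in (2).

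**Proposition 1** ([5, Proposition 8]). *Assume A1)–A2). For every $B$, the function $\mathcal J_B$ is finite (hence proper), lower semicontinuous and nonnegative. Moreover:*

*(a) If $Q\succeq0$, then $\mathcal J_B$ is convex.*

*(b) If $Q\succeq0$ and $\operatorname{null}A\cap\operatorname{null}L=\{0\}$, then $\mathcal J_B$ is coercive and has a minimizer.*

*(c) If $Q\succ0$, then $\mathcal J_B$ is $\underline e_Q$-strongly convex, hence strictly convex, and has exactly one minimizer.*

*Proof.* Taking $v=x$ in (3) for the lower bound, and using $\mathcal R\ge0$ for the upper bound, we get

$$
0\le\tfrac12\|Ax-b\|^2\le\mathcal J_B(x)\le\tfrac12\|Ax-b\|^2+\lambda\mathcal R(x)<\infty. \tag{4}
$$

Each $\mathcal F(\cdot,v)$ is $\lambda\mathcal R$ plus a quadratic polynomial with Hessian $Q$. So $\mathcal J_B-\frac12\underline e_Q\|\cdot\|^2$ is a supremum of continuous convex functions, and is therefore lower semicontinuous and convex. This proves the first assertion, (a), and the strong convexity in (c).

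Let $Q\succeq0$, that is, $\lambda\|Bx\|^2\le\|Ax\|^2$ for all $x$. Taking $v=0$ in (3) and dropping the nonnegative data term gives

$$
\lambda\mathcal R(x)\le\mathcal J_B(x)+\tfrac\lambda2\|Bx\|^2\le\mathcal J_B(x)+\tfrac12\|Ax\|^2. \tag{5}
$$

On a sublevel set of $\mathcal J_B$, (4) bounds $Ax$, then (5) bounds $\mathcal R(x)=\Psi(Lx)$, and then A2) bounds $Lx$. In case (b) the linear map $x\mapsto(Ax,Lx)$ is injective, so $x$ is bounded. The sublevel sets are thus compact, and a minimizer exists.

Finally, $Q\succ0$ forces $\operatorname{null}A=\{0\}$, so (b) supplies a minimizer in case (c). It is unique by strict convexity. □

Convexity of $\mathcal J_B$ played no role in the coerciveness argument. This gives the following extension, which we need in Section 5.

**Corollary 1.** *Assume A1)–A2) and $\operatorname{null}A\subseteq\operatorname{null}B$; the inclusion holds whenever $Q\succeq0$. Then $\mathcal J_B$ has a minimizer. It is coercive if and only if $N:=\operatorname{null}A\cap\operatorname{null}L$ is trivial.*

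*Proof.* The inclusion gives $B=KA$ for some matrix $K$. Hence a bound on $Ax$ also bounds $Bx$, and (4) and the first inequality in (5) again bound $(Ax,Lx)$ on each sublevel set. The restriction of $\mathcal J_B$ to $N^\perp$ is therefore coercive and has a minimizer. Both claims follow, since (3) gives $\mathcal J_B(x+d)=\mathcal J_B(x)$ for $d\in N$. □

**Remark 1.** Let $\Psi:\mathbb R^r\to\mathbb R$ be convex and coercive. The LiGME cost is

$$
\sup_{v\in\mathbb R^r}\Big\{\tfrac12\|Ax-b\|^2+\lambda\Psi(Lx)-\lambda\Psi(v)-\tfrac\lambda2\|B(Lx-v)\|^2\Big\},
$$

where now $B\in\mathbb R^{q\times r}$. Suppose $A^{\mathsf T}A\succeq\lambda L^{\mathsf T}B^{\mathsf T}BL$. On a sublevel set, $v=Lx$ bounds $Ax$, and then $v=0$ bounds $\Psi(Lx)$. The conclusions of Corollary 1 follow as before.

### 4.1 Setting the parameter matrix B

The choice proposed in [5] starts from a diagonalization $A^{\mathsf T}A=V\operatorname{diag}(e_i)V^{\mathsf T}$, with $V$ orthogonal, and sets

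$$
C:=\lambda B^{\mathsf T}B=V\operatorname{diag}(\gamma_ie_i)V^{\mathsf T},\qquad\gamma_i\in[0,1]. \tag{6}
$$

Then $Q=V\operatorname{diag}\big((1-\gamma_i)e_i\big)V^{\mathsf T}\succeq0$, so $\mathcal J_B$ is convex and has a minimizer. If $A$ is injective and all $\gamma_i<1$, it is strongly convex with modulus $\min_i(1-\gamma_i)e_i$. Together with Proposition 1(b), this recovers [5, Proposition 9].

## 5 Optimization Algorithm

For $\mu>0$, let $\operatorname{prox}(w):=\arg\min_y\{\mu\lambda\mathcal R(y)+\frac12\|y-w\|^2\}$. The algorithm of [5] is

$$
\begin{aligned}
x_{k+1}&=\operatorname{prox}\big(x_k-\mu(Qx_k+Cv_k-A^{\mathsf T}b)\big),\\
v_{k+1}&=\operatorname{prox}\big(v_k-\mu C(v_k-x_k)\big),
\end{aligned} \tag{7}
$$

with $C=\lambda B^{\mathsf T}B$. We use three elementary facts of convex analysis [2]:

- For differentiable convex $g$, a point $y$ minimizes $\lambda\mathcal R+g$ if and only if $-\nabla g(y)\in\lambda\partial\mathcal R(y)$.
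- The subdifferential is monotone: $\langle p-p',y-y'\rangle\ge0$ whenever $p\in\partial\mathcal R(y)$ and $p'\in\partial\mathcal R(y')$.
- The map $\operatorname{prox}$ is continuous.

If $Q\succeq0$, then $\mathcal F$ is convex in $x$ and concave in $v$. Its saddle points are therefore the solutions of

$$
A^{\mathsf T}b-Qx^*-Cv^*\in\lambda\partial\mathcal R(x^*),\qquad C(x^*-v^*)\in\lambda\partial\mathcal R(v^*), \tag{8}
$$

and these are exactly the fixed points of (7). At a saddle point, $\mathcal J_B(x^*)=\mathcal F(x^*,v^*)\le\mathcal F(x,v^*)\le\mathcal J_B(x)$ for all $x$, so $x^*$ minimizes $\mathcal J_B$.

**Lemma 1.** *Assume A1)–A2) and $Q\succeq0$. Then $\mathcal F$ has a saddle point.*

*Proof.* Let $x^*$ minimize $\mathcal J_B$, using Corollary 1. The continuous function $v\mapsto\mathcal R(v)+\frac12\|B(x^*-v)\|^2$ is constant along $\operatorname{null}B\cap\operatorname{null}L$, and $(Bv,Lv)$ is bounded on its sublevel sets. It therefore has a minimizer $v^*$. Then $p:=B^{\mathsf T}B(x^*-v^*)\in\partial\mathcal R(v^*)$, which is the second inclusion in (8).

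By convexity, for all $x$ and $v$,

$$
\begin{aligned}
\mathcal R(v)&\ge\mathcal R(v^*)+\langle p,v-v^*\rangle,\\
\tfrac12\|B(x-v)\|^2&\ge\tfrac12\|B(x^*-v^*)\|^2+\langle p,x-v-x^*+v^*\rangle.
\end{aligned}
$$

Adding these and taking the infimum over $v$ gives $S_B(x)\ge S_B(x^*)+\langle p,x-x^*\rangle$. Hence the convex function

$$
x\mapsto\tfrac12\|Ax-b\|^2+\lambda\mathcal R(x)-\lambda S_B(x^*)-\lambda\langle p,x-x^*\rangle
$$

lies above $\mathcal J_B$ and agrees with it at $x^*$. So $x^*$ minimizes this function, and its optimality condition is the first inclusion in (8). □

**Proposition 2.** *Assume A1)–A2), let $B$ satisfy (6), and set*

$$
\rho_*:=\max_i\,e_i\,(1-\gamma_i+4\gamma_i^3).
$$

*If $\mu>0$ and $\mu\rho_*<2$, then from any starting point the iterates (7) converge to a saddle point of $\mathcal F$. In particular, $x_k$ converges to a minimizer of $\mathcal J_B$. If all $\gamma_i<1$, then*

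$$
\rho_*\le\rho:=\max_i\,e_i\,\frac{1-2\gamma_i+2\gamma_i^2}{1-\gamma_i},
$$

*so the range $0<\mu<2/\rho$ of [5, Proposition 10] is covered.*

*Proof.* For $\gamma\in[0,1]$, with $\gamma<1$ in the last step,

$$
\gamma+4\gamma^2(1-\gamma)\le2\gamma\le1-\gamma+4\gamma^3\le\frac{1-2\gamma+2\gamma^2}{1-\gamma}.
$$

Indeed, the three differences are $(1-2\gamma)^2$ times $\gamma$, $1+\gamma$ and $\gamma^2/(1-\gamma)$, respectively. This proves $\rho_*\le\rho$. Put $\theta:=\mu\rho_*/2<1$, $a_i:=\mu e_i(1-\gamma_i)$ and $c_i:=\mu e_i\gamma_i$. The same inequalities give

$$
c_i\le\theta,\qquad \tfrac12a_i+2c_i\gamma_i^2\le\theta,\qquad \tfrac12c_i+2a_i\gamma_i^2\le\theta. \tag{9}
$$

Define $H_i(s,t):=s^2+t^2+2c_i(1-2\gamma_i)st$. Since $|c_i(1-2\gamma_i)|<1$, each $H_i$ is positive definite. Thus

$$
\|(x,v)\|_H^2:=\sum_iH_i\big((V^{\mathsf T}x)_i,(V^{\mathsf T}v)_i\big)
$$

defines a norm on $\mathbb R^{2n}$.

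Write $z_k=(x_k,v_k)$, and fix any saddle point $z^*=(x^*,v^*)$; one exists by Lemma 1. Let $\xi=V^{\mathsf T}(x_k-x^*)$ and $\eta=V^{\mathsf T}(v_k-v^*)$, and let $\xi',\eta'$ be the corresponding vectors at step $k+1$. Compare the optimality conditions of the two proximal steps with (8). Monotonicity of $\partial\mathcal R$ gives $\sum_iT_i\le0$, where

$$
T_i:=(\xi_i'-\xi_i+a_i\xi_i+c_i\eta_i)\,\xi_i'+(\eta_i'-\eta_i+c_i\eta_i-c_i\xi_i)\,\eta_i'.
$$

Fix $i$ and suppress it. Put $d=\xi'-\xi$, $f=\eta'-\eta$, $\bar\xi=(\xi+\xi')/2$ and $\bar\eta=(\eta+\eta')/2$. Then

$$
\xi\xi'=\bar\xi^2-\tfrac14d^2,\quad
\eta\eta'=\bar\eta^2-\tfrac14f^2,\quad
\eta\xi'-\xi\eta'=\bar\eta d-\bar\xi f,\quad
\xi'\eta'-\xi\eta=\bar\eta d+\bar\xi f.
$$

Using these identities and $c(1-\gamma)=a\gamma$, and then completing squares, we find

$$
\begin{aligned}
&2T-H(\xi',\eta')+H(\xi,\eta)\\
&\quad=(1-\tfrac a2)d^2+(1-\tfrac c2)f^2+2a\bar\xi^2-4a\gamma\bar\xi f+2c\bar\eta^2+4c\gamma\bar\eta d\\
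&\quad=(1-\tfrac a2-2c\gamma^2)d^2+(1-\tfrac c2-2a\gamma^2)f^2+2a(\bar\xi-\gamma f)^2+2c(\bar\eta+\gamma d)^2.
\end{aligned}
$$

By (9), this is at least $(1-\theta)(d^2+f^2)$. Summing over $i$ yields

$$
\|z_{k+1}-z^*\|_H^2+(1-\theta)\|z_{k+1}-z_k\|^2\le\|z_k-z^*\|_H^2. \tag{10}
$$

The rest is the standard argument for Fejér monotone sequences [2]. By (10), $(z_k)$ is bounded and $z_{k+1}-z_k\to0$. Since the iteration map is continuous, any cluster point $\hat z$ is a fixed point, hence a saddle point. Applying (10) with $z^*=\hat z$ shows that $\|z_k-\hat z\|_H$ is nonincreasing. It tends to zero along a subsequence, so $z_k\to\hat z$. □

## 6 Examples

The first two examples show why the arguments of [5] need replacing, although both statements are true.

**Example 1.** The proof of [5, Proposition 8] asserts that $\frac12\|Ax-b\|^2$ is coercive on $\mathbb R^n\setminus\operatorname{null}A$. Take $A=(1\;\;0)$ and $b=0$. The points $(1,t)$, $t\in\mathbb R$, lie outside $\operatorname{null}A$, yet the data term equals $1/2$ at all of them. The regularizer is therefore needed outside $\operatorname{null}A$ as well, and (5) provides this.

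**Example 2.** The proof of [5, Proposition 10] asserts that $\langle Pz,z\rangle\ge\rho^{-1}\|Pz\|^2$ for all $z$, where

$$
P=\begin{bmatrix}Q&C\\-C&C\end{bmatrix}.
$$

Take $n=1$, $A=1$, $\gamma_1=1/4$ and $z=(1,1)^{\mathsf T}$. Then $Pz=(1,0)^{\mathsf T}$, so $\langle Pz,z\rangle=\|Pz\|^2=1$, whereas $\rho^{-1}=6/5$. The cause is the third inequality in (104) of [5]. It factors as $(1-\beta e_k)(1-\gamma_k-\beta\gamma_ke_k)\ge0$ and does not hold automatically.

**Example 3.** Let $\|A\|=1$ and $\gamma_i=0.98$ for all $i$. Then $\rho=48.04$ and $\rho_*\approx3.785$, so the upper limit on $\mu$ rises from about $0.042$ to about $0.528$. If $\gamma_i=1$ for all $i$, a case excluded in [5], Proposition 2 allows every $\mu\in(0,1/2)$. These figures concern admissible step sizes only, not the speed of convergence.

## 7 Conclusion

Under A1)–A2), the convexity, coerciveness, existence and uniqueness statements of [5] all follow from the supremum formula (3). Convexity is checked for each fixed $v$, and the choices $v=x$ and $v=0$ bound the sublevel sets. For matrices $B$ of the form (6), inequality (10) proves convergence of the forward-backward algorithm for every positive step size with $\mu\rho_*<2$. We have not determined whether this range is the largest possible.
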